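# A Short Proof of the Sum of Squares Formula for the Maximum Eigenvalue of Even-Order Essentially Nonnegative Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Li, Qi and Song proved that the maximum H-eigenvalue of an essentially nonnegative symmetric tensor of even order is the optimal value of a single sum of squares program. Their proof relies on a theorem of Fidalgo and Kovacec, which in turn relies on the theory of forms derived from the arithmetic–geometric mean inequality. We give a short proof that uses neither. We apply a separating linear functional, strictly positive on nonzero squares, to one binomial square for each mixed monomial. Apart from calculus, only two textbook facts about convex sets are needed.

**Keywords** Symmetric tensors · Maximum eigenvalue · Sum of squares of polynomials · Separation theorem

## 1 Introduction

This note gives a short proof of a formula for the maximum eigenvalue of a structured tensor. Eigenvalues of tensors were introduced by Qi [1] and Lim [2]. Let $\mathcal A$ be a real symmetric tensor of even order $m$ with nonnegative off-diagonal entries. Hu, Li, Qi and Song [3, Theorem 3.1] showed that its maximum H-eigenvalue is

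$$\lambda_1(\mathcal A)=\min_{\mu,r\in\mathbb R}\bigl\{r:\ r-\mathcal Ax^m+\mu(\|x\|_m^m-1)\text{ is a sum of squares}\bigr\},$$

so that it can be computed by semi-definite programming.

The difficulty lies in one statement: a nonnegative form whose mixed monomials have nonpositive coefficients is a sum of squares. In [3] this is deduced from a theorem of Fidalgo and Kovacec [4], whose work uses Reznick's theory of agiforms [5]. The other proofs known to us have two stages. First, the form is split into nonnegative forms with at most one mixed term each. Such decompositions, for polynomials whose Newton polytope is a simplex, were obtained by Iliman and de Wolff [6], Wang [7], Murray, Chandrasekaran and Wierman [8], and Averkov, Ellwanger, Theobald and de Wolff [9]. A variant for tensors rescales the variables to reach diagonal dominance (cf. [10]). Second, each piece is handled by the Hurwitz–Reznick theorem [5, 11], which says that

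$$\alpha_1x_1^m+\dots+\alpha_nx_n^m-m\,x_1^{\alpha_1}\cdots x_n^{\alpha_n} \tag{1}$$

is a sum of squares when the $\alpha_i$ are nonnegative integers with even sum $m$. Ghasemi and Marshall [12, Theorem 2.1] gave a short inductive proof of this second stage.

The closest work in method is that of Lasserre [13], who derived sufficient conditions on the coefficients for a polynomial to be a sum of squares. He used linear functionals that are nonnegative on squares, and bounded their values on monomials by their values on pure powers, building on Lasserre and Netzer [14]. Inequality (4) below is a rescaled form of that bound, and [14, Lemma 4.2] already considers a largest moment in the case of two variables. Our other ingredients also have precedents. Writing an exponent as the midpoint of two distinct even exponents is the idea behind Reznick's mediated sets [5]. Building a point from roots of the diagonal moments is familiar from quadratic optimization [15] and its tensor analogue [16]. Convex duality and separation are used for the first stage above in [8, 9].

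Our contribution is to take the separating functional *strictly* positive on nonzero squares and to normalize by the point that it determines. One inequality then shows that no mixed monomial can carry the largest normalized moment, and this replaces both stages. We have not seen this proof in the literature.

Section 2 fixes the notation and proves two standard lemmas. Section 3 contains the main argument, an example, and a comparison with other proofs. Section 4 concludes.

## 2 Preliminaries

Throughout, $n$ and $d$ are positive integers and $m=2d$. An $m$th-order $n$-dimensional tensor is a real array $\mathcal A=(\mathcal A_{i_1\cdots i_m})$ with indices in $\{1,\dots,n\}$. It is *symmetric* if permuting the indices leaves the entries unchanged. For $x\in\mathbb R^n$, put

$$\mathcal Ax^m:=\sum_{i_1,\dots,i_m}\mathcal A_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad (\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$

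For symmetric $\mathcal A$, the gradient of $\mathcal Ax^m$ is $m\mathcal Ax^{m-1}$. We also write $x^{[m-1]}:=(x_1^{m-1},\dots,x_n^{m-1})$ and $\|x\|_m^m:=\sum_i x_i^m$.

**Definition 2.1** A real number $\lambda$ is an *H-eigenvalue* of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ for some $x\in\mathbb R^n\setminus\{0\}$. The largest H-eigenvalue is denoted by $\lambda_1(\mathcal A)$.

The first lemma is the usual variational description of $\lambda_1$ (cf. [1, 3]).

**Lemma 2.1** *Let $\mathcal A$ be a symmetric tensor of even order $m$. Then $\lambda_1(\mathcal A)$ exists, and the form $\lambda_1(\mathcal A)\|x\|_m^m-\mathcal Ax^m$ is nonnegative on $\mathbb R^n$ and vanishes at some $v$ with $\|v\|_m=1$.*

*Proof* Let $\lambda$ be the maximum of $\mathcal Ax^m$ on $\{\|x\|_m=1\}$, attained at $v$. The form $\lambda\|x\|_m^m-\mathcal Ax^m$ is nonnegative by homogeneity and vanishes at $v$. So its gradient vanishes at $v$, that is, $\mathcal Av^{m-1}=\lambda v^{[m-1]}$. If $\mathcal Aw^{m-1}=\lambda'w^{[m-1]}$ with $w\ne0$, then $\lambda'\|w\|_m^m=\mathcal Aw^m\le\lambda\|w\|_m^m$. Hence $\lambda=\lambda_1(\mathcal A)$. □

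Let $H_k$ be the vector space of real forms of degree $k$ in $x_1,\dots,x_n$. Let $\Sigma_m^2$ be the set of polynomials of degree at most $m$ that are sums of squares of real polynomials. We write $x^\alpha:=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and $|\alpha|:=\sum_i\alpha_i$. The monomials $x_1^m,\dots,x_n^m$ are called *pure*, and the other monomials of degree $m$ are called *mixed*.

We use two facts about finite-dimensional real vector spaces. The convex hull of a compact set is compact, and a point outside a compact convex set can be strictly separated from it by a hyperplane [17, Theorem 17.2 and Corollary 11.4.2]. They give the second lemma, in which the signs of the coefficients play no role.

**Lemma 2.2** *Let $h\in H_m$ be nonnegative on $\mathbb R^n$, and suppose that $h\notin\Sigma_m^2$. Then there is a linear functional $L$ on $H_m$ such that*

$$L(h)<0<L(q^2)\qquad\text{for all } q\in H_d\setminus\{0\}. \tag{2}$$

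*Proof* The functional $J(p):=\int_{[0,1]^n}p(x)\,dx$ is positive on nonzero nonnegative forms. Since $h\neq0$, we may scale $h$ so that $J(h)=1$. The set $S:=\{q\in H_d:J(q^2)=1\}$ is the unit sphere of a norm, so $K:=\operatorname{conv}\{q^2:q\in S\}$ is compact. As $h\notin K$, there are a linear functional $\ell$ and a number $c$ with $\ell(h)<c<\ell(q^2)$ for all $q\in S$. Take $L:=\ell-cJ$. □

## 3 Essentially Nonnegative Tensors

We now prove the sum of squares formula for the following class of tensors.

**Definition 3.1** A tensor $\mathcal A$ is *essentially nonnegative* if $\mathcal A_{i_1\cdots i_m}\ge0$ whenever $i_1,\dots,i_m$ are not all equal.

The statement of the next proposition is due to Fidalgo and Kovacec [4]. Its proof is the point of this note.

**Proposition 3.1** *Let $h=\sum_{|\alpha|=m}h_\alpha x^\alpha$ be a form of even degree $m$ that is nonnegative on $\mathbb R^n$. If $h_\alpha\le0$ for every mixed monomial $x^\alpha$, then $h\in\Sigma_m^2$.*

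*Proof* Suppose not, and take $L$ as in (2). Since $x_i^m$ is a nonzero square, we can define

$$u_i:=L(x_i^m)^{1/m}>0\quad(1\le i\le n),\qquad M:=\max_{|\alpha|=m}\frac{L(x^\alpha)}{u^\alpha}.$$

Every mixed monomial $x^\alpha$ is a product $x^\beta x^\gamma$ of two *different* monomials of degree $d$: write it as $x_{i_1}\cdots x_{i_m}$ with $i_1\le\dots\le i_m$, and cut in the middle. (Equal halves would give $i_m=i_d\le i_{d+1}=i_1$, making $x^\alpha$ pure.) By (2) and the definition of $M$,

$$0<L\left(\Bigl(\frac{x^\beta}{u^\beta}-\frac{x^\gamma}{u^\gamma}\Bigr)^{2}\right)=\frac{L(x^{2\beta})}{u^{2\beta}}+\frac{L(x^{2\gamma})}{u^{2\gamma}}-2\,\frac{L(x^\alpha)}{u^\alpha}\le 2\Bigl(M-\frac{L(x^\alpha)}{u^\alpha}\Bigr). \tag{3}$$

So no mixed monomial attains $M$. A pure monomial therefore does, and $M=1$. Thus

$$L(x^\alpha)\le u^\alpha\quad\text{for }|\alpha|=m,\quad\text{with equality if }x^\alpha\text{ is pure}. \tag{4}$$

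Since the mixed coefficients of $h$ are nonpositive, (4) gives $L(h)\ge h(u)\ge0$. This contradicts (2). □

The theorem of [3] follows at once.

**Theorem 3.1** (Sum of Squares Formula for the Maximum Eigenvalue) *Let $\mathcal A$ be an essentially nonnegative symmetric tensor of even order $m$ and dimension $n$, and put $f(x):=\mathcal Ax^m$. Then*

$$\lambda_1(\mathcal A)=\min_{\mu\in\mathbb R,\,r\in\mathbb R}\bigl\{r:\ r-f(x)+\mu(\|x\|_m^m-1)\in\Sigma_m^2\bigr\},$$

*and the minimum is attained at $\mu=r=\lambda_1(\mathcal A)$.*

*Proof* By Lemma 2.1, the form $h(x):=\lambda_1(\mathcal A)\|x\|_m^m-f(x)$ is nonnegative. Each of its mixed coefficients is minus a sum of off-diagonal entries of $\mathcal A$, and so is nonpositive. Proposition 3.1 gives $h\in\Sigma_m^2$, which says that $\mu=r=\lambda_1(\mathcal A)$ is feasible.

Conversely, let $(\mu,r)$ be feasible. Evaluating the sum of squares at the point $v$ of Lemma 2.1 gives $r\ge f(v)=\lambda_1(\mathcal A)$. □

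The proof is now complete. The following example shows how the factorizations used in (3) appear in an actual certificate.

**Example 3.1** The tensor of [3, Example 3.1] has $f(x)=-4(x_1^4+x_2^4+x_3^4)+4x_1x_3^3$. Cutting in the middle gives $x_1x_3^3=(x_1x_3)(x_3^2)$. The corresponding square introduces one new mixed monomial, $x_1^2x_3^2=(x_1^2)(x_3^2)$. With $c:=\sqrt[4]{27}$ and $y:=x_3/\sqrt[4]{3}$, both factorizations occur in the identity

$$(c-4)\|x\|_4^4-f(x)=c\bigl[\,2(x_1y-y^2)^2+(x_1^2-y^2)^2+x_2^4\,\bigr].$$

The right side vanishes at $(1,0,\sqrt[4]3)$, so $\lambda_1(\mathcal A)=\sqrt[4]{27}-4$, as found in [3].

**Remark 3.1** (Comparison with other proofs) The two-stage route of Sect. 1 needs a decomposition theorem and, separately, a proof that (1) is a sum of squares. In [12], the second stage alone takes an induction on $n$ and a separate argument for binary forms. The proof above needs neither stage. In fact, (1) is nonnegative by the ordinary arithmetic–geometric mean inequality, so the Hurwitz–Reznick theorem becomes a special case of Proposition 3.1. No Perron–Frobenius theory is used either. The point $u$ comes from $L$ and is automatically positive, so reducible tensors and eigenvectors with zero entries need no separate treatment.

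The moment bound of [13, Lemma 6] and [14, Lemmas 4.2 and 4.3] is proved there in three steps: a reduction to even exponents, an argument for two variables, and an induction on $n$. Those papers assume only $L(q^2)\ge0$, and then a mixed monomial may tie for the maximum. Separation supplies strict positivity at no extra cost. This excludes ties, so that (3) replaces all three steps.

**Remark 3.2** (Binomial squares and arbitrary signs) The argument also recovers two known refinements, which Theorem 3.1 does not need.

(a) The form $h$ in Proposition 3.1 is a sum of squares of forms with at most two terms. Otherwise, repeat the proof of Lemma 2.2 with $S$ restricted to such forms. They make up a finite union of subspaces, so $S$ is still compact. The resulting $L$ is positive on every square used in the proof of Proposition 3.1, and the same contradiction follows.

(b) The result quoted in [3] from [4, Corollary 2.8] is the following. For $g=\sum_\alpha g_\alpha x^\alpha\in H_m$, form $\tilde g$ by deleting the mixed terms that are squares and replacing each remaining mixed coefficient $g_\alpha$ by $-|g_\alpha|$. If $\tilde g$ is nonnegative, then $g\in\Sigma_m^2$.

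To prove this, note that $g(x)\ge\tilde g(|x_1|,\dots,|x_n|)\ge0$. If $g\notin\Sigma_m^2$, take $L$ from Lemma 2.2 applied to $g$, define $u$ as before, and put $M:=\max_\alpha|L(x^\alpha)|/u^\alpha$. Using both squares $(x^\beta/u^\beta\pm x^\gamma/u^\gamma)^2$ in (3) again gives $M=1$. Hence $L(g)\ge\tilde g(u)\ge0$, a contradiction.

## 4 Conclusion and Remarks

We have proved the formula of Hu, Li, Qi and Song for all essentially nonnegative symmetric tensors of even order, including attainment of the minimum. The proof rests on one observation. A functional that is strictly positive on nonzero squares agrees with a point evaluation on the pure monomials, and is bounded above by that evaluation on the mixed ones.

Unlike Hurwitz's identity, the argument does not write the squares down; for a given tensor they can be computed from the semi-definite program of [3]. It would be interesting to have an equally short proof that also constructs them.

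## References

1. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
2. Lim, L.H.: Singular values and eigenvalues of tensors: a variational approach. In: Proc. 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing, pp. 129–132 (2005)
3. Hu, S., Li, G., Qi, L., Song, Y.: Finding the maximum eigenvalue of essentially nonnegative symmetric tensors via sum of squares programming. J. Optim. Theory Appl. (2013). doi:10.1007/s10957-013-0293-9
4. Fidalgo, C., Kovacec, A.: Positive semidefinite diagonal minus tail forms are sums of squares. Math. Z. **269**, 629–645 (2011)
5. Reznick, B.: Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464 (1989)
6. Iliman, S., de Wolff, T.: Amoebas, nonnegative polynomials and sums of squares supported on circuits. arXiv:1402.0462
7. Wang, J.: Nonnegative polynomials and circuit polynomials. arXiv:1804.09455
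8. Murray, R., Chandrasekaran, V., Wierman, A.: Newton polytopes and relative entropy optimization. arXiv:1810.01614
9. Averkov, G., Ellwanger, J., Theobald, T., de Wolff, T.: Nonnegativity of polynomials with Newton simplex over $\mathcal A$-convex sets. arXiv:2504.10302
10. Chen, H., Li, G., Qi, L.: SOS tensor decomposition: theory and applications. arXiv:1504.03414
11. Hurwitz, A.: Über den Vergleich des arithmetischen und des geometrischen Mittels. J. Reine Angew. Math. **108**, 266–268 (1891)
12. Ghasemi, M., Marshall, M.: Lower bounds for polynomials using geometric programming. arXiv:1106.1666
13. Lasserre, J.B.: Sufficient conditions for a real polynomial to be a sum of squares. Arch. Math. **89**, 390–398 (2007). Numbering as in arXiv:math/0612358
14. Lasserre, J.B., Netzer, T.: SOS approximations of nonnegative polynomials via simple high degree perturbations. Math. Z. **256**, 99–112 (2007). Numbering as in arXiv:math/0510456
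15. Kim, S., Kojima, M.: Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput. Optim. Appl. **26**, 143–154 (2003)
16. Hu, S., Li, G., Qi, L.: A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure. arXiv:1407.2348
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
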